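\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defi}{Definition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lemm}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}^{N\times N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\fp}{\bullet}
\newcommand{\nFr}[1]{\|#1\|_{\mathrm{Fr}}}
\newcommand{\nSp}[1]{\|#1\|_{\mathrm{Sp}}}
\newcommand{\nTr}[1]{\|#1\|_{\mathrm{Tr}}}
\newcommand{\nD}[1]{\|#1\|_{\mathrm{D}}}

\title{Online semi-definite programming beyond $(\beta,\tau)$-decomposability}
\author{Claude}
\date{Autonomous unpublished manuscript}

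\begin{document}
\maketitle

\begin{abstract}
We consider online linear optimization over signed sums of positive
semi-definite matrices. The standard approach to online matrix prediction uses
two such pieces, with diagonal entries at most $\beta$ and trace at most $\tau$,
and the log-determinant regularizer then has regret $O(\sqrt{\beta\tau T})$.
We ask what can be achieved with any number of pieces, whose diagonals are
coupled by any convex constraint that treats all indices alike.
We show that the minimax regret of every such decision space is
$\Theta(\nu\sqrt T)$ for large $T$, with absolute constants, where $\nu$ is the
radius of the space in a single factorization norm. In particular, up to a
constant factor there is a largest such space of any given regret. For matrices
of order $N$, describing it takes $\Theta(\ln N)$ pieces, and any fixed number
of pieces loses a power of $N$.
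The upper bound holds for all horizons, for all symmetric comparators, and for
dense losses of bounded cut norm.
The technical contribution is a potential function, computable in polynomial
time, that couples log-determinant regularizers at all scales and whose
smoothness depends neither on the dimension nor on the number of scales.
\end{abstract}

\section{Introduction}

In online matrix prediction, an algorithm is repeatedly asked for an entry of a
matrix and is charged a convex loss for its answer. Its performance is measured
by the \emph{regret}, the excess of its cumulative loss over that of the best
matrix in a given class. Examples are the online max-cut, where the class
consists of the cuts of a graph, the online gambling, where it consists of
rankings, and the online collaborative filtering, where it consists of rating
matrices of small trace norm.

Such classes are often hard to optimize over, so efficient algorithms compete
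with a larger and simpler class. Hazan, Kale and Shalev-Shwartz~\cite{HKS} call
a symmetric matrix of order $N$ \emph{$(\beta,\tau)$-decomposable} if it is the
difference of two positive semi-definite matrices with diagonal entries at most
$\beta$ and total trace at most $\tau$. They obtain regret
$O(\sqrt{\beta\tau T\ln N})$ in $T$ rounds with the von Neumann entropy.
Christiano~\cite{Chr} removes the logarithm for the online max-cut with the
log-determinant regularizer, and Awasthi et al.~\cite{ACLR} sharpen his analysis
for problems with many labels. Moridomi, Hatano and Takimoto~\cite{MHT} prove
the bound $175\sqrt{\beta\tau T}$ for the underlying online semi-definite
programming (online SDP) problem, for all $\beta$ and $\tau$ and all losses of
entrywise $1$-norm at most one. Liu et al.~\cite{LMHT} extend this to a trace
weighted by side information. In another direction, Foster, Rakhlin and
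Sridharan~\cite{FRS} give a bound for the trace norm ball that adapts to the
variance of the losses.

In this paper we ask how far the decomposition method itself can go. Nothing in
the prediction problem calls for two pieces, or for describing their diagonals
by a maximum and a sum. Take a clustering of the indices in which the $a$-th
cluster has $n_a$ members and strength $c_a$. One pair $(\beta,\tau)$ must
satisfy $\beta\tau\ge(\max_a c_a)\sum_a c_an_a$, whereas an algorithm that knew
the clusters would pay only $\sum_a c_a^2n_a$. It is natural to allow many
pieces that draw on a common budget.
\begin{quote}
\emph{What is the minimax regret when any number of positive semi-definite
pieces is allowed, with any convex, permutation-invariant constraint on their
diagonals? Is there a best such relaxation?}
\end{quote}
To our knowledge these questions have not been considered. Both are answered by
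the factorization norm
\begin{equation}\label{eq:nu}
\nu(U)=\min\{\nFr A : U=AB^\T,\ \text{every row of $B$ has length at most }1\}.
\end{equation}
The norm itself is not new. Up to normalization it is the norm $\gamma_F$ that
Edmonds, Nikolov and Ullman~\cite{ENU} use in differential privacy, and it
belongs to the family of local max norms of Foygel, Srebro and
Salakhutdinov~\cite{FSS}. Nikolov, Tang and Ullman~\cite{NTU} study the
different problem of computing such a factorization as the rows of a matrix
arrive. We know of no earlier regret bound in terms of this norm.

Our contributions are the following.
\begin{enumerate}
\item We give a polynomial-time algorithm with regret at most $14\rho\sqrt T$
against all symmetric matrices with $\nu(U)\le\rho$
(Theorem~\ref{thm:upper}). The norm $\nu$ is at most $\sqrt{\beta\tau}$ on the
decision space of~\cite{MHT}, and it is at most the Frobenius norm. The losses
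need not be sparse.
\item We determine, up to an absolute constant, the minimax regret of every
decision space in the question above. With $d$ pieces, this holds as soon as
$T\ge2N\min\{d,N\}$ (Theorem~\ref{thm:main}). The answer is an explicit
generalization of $\sqrt{\beta\tau T}$, and it is equivalent to $\sqrt T$ times
the $\nu$-radius of the space.
\item We show that one space with $O(\ln N)$ pieces, suitably scaled, is the best
relaxation of every class of matrices up to a constant factor
(Corollary~\ref{cor:best}). With $d$ pieces one can lose a factor of order
$N^{1/(4d)}$. Adding up the earlier bounds over any number of pieces can lose a
factor of order $\sqrt{\ln N}$.
\item We apply the results to the three problems above. For the online gambling
they show that no decomposition of this kind improves the bound
$O(\sqrt{nT}\ln n)$ of~\cite{MHT}.
\end{enumerate}

\section{Problem setting}

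We fix the notations and then define the decision spaces to be studied.

\subsection{Notations}

Let $\Sym$ be the set of real symmetric matrices of order $N\ge2$, and let
$\preceq$ be the semi-definite order. We write $E$ for the identity matrix,
$J_n$ for the all-ones matrix of order $n$, $e_i$ for the $i$-th unit vector,
$[N]=\{1,\dots,N\}$, and $X\fp L=\sum_{i,j}X_{i,j}L_{i,j}$. The trace, spectral
and Frobenius norms are $\nTr\cdot$, $\nSp\cdot$ and $\nFr\cdot$. A scalar
function acts on a symmetric matrix through its eigenvalues. For a set
$\mathcal C$ of matrices, $\nu(\mathcal C)=\sup_{U\in\mathcal C}\nu(U)$.

We measure a loss matrix $L\in\Sym$ by the norm
\[
\nD L=\min\{\Tr(D): D\text{ is diagonal},\ -D\preceq L\preceq D\}.
\]
Diagonal dominance gives $\nD L\le\sum_{i,j}|L_{i,j}|$. By Grothendieck's
theorem~\cite{Pis}, $\nD L$ is within an absolute constant of the cut norm
$\max_{u,v\in\{-1,1\}^N}u^\T Lv$, although we will not need this.
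If $-D\preceq L\preceq D$, then polarization gives
$2u^\T Lv\le u^\T Du+v^\T Dv$, and rescaling $u$ gives
$(u^\T Lv)^2\le(u^\T Du)(v^\T Dv)$. Summing over rank-one terms, we get
\begin{equation}\label{eq:PLQL}
\Tr(PLP'L)\le(D\fp P)(D\fp P')\qquad\text{for all }P,P'\succeq0.
\end{equation}
In particular, $\nFr L\le\nD L$.

\subsection{Online SDP problem over decomposable spaces}

A problem consists of a compact convex decision space $\K\subseteq\Sym$ and a
loss space $\Ls\subseteq\Sym$. In round $t=1,\dots,T$,
\begin{enumerate}
\item the algorithm selects $X_t\in\K$,
\item the adversary reveals $L_t\in\Ls$, and
\item the algorithm pays $X_t\fp L_t$.
\end{enumerate}
The regret is $\max_{U\in\K}\sum_tL_t\fp(X_t-U)$. The minimax regret
$V(T,\K,\Ls)$ is the infimum, over possibly randomized algorithms, of the
worst-case expected regret. We use the two loss spaces
\[
\Ls_1=\Bigl\{L:\sum_{i,j}|L_{i,j}|\le1\Bigr\}\ \subseteq\
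\Ls_{\mathrm D}=\{L:\nD L\le1\}.
\]
The first is the one in~\cite{MHT}.

\begin{defi}
Fix signs $s_1,\dots,s_d\in\{-1,1\}$. Let $\Q$ be a nonempty compact convex set
of tuples $x=(x_1,\dots,x_d)$ of vectors in $\R^N_+$, invariant under applying
one permutation of $[N]$ to all $d$ vectors. The \emph{decomposable space} with
$d$ pieces defined by these data is
\[
\K(\Q)=\Bigl\{\sum_{k=1}^ds_kP_k : P_k\succeq0,\
\exists x\in\Q\ \forall k,i\ \ (P_k)_{i,i}\le x_{k,i}\Bigr\}.
\]
With $q$ ranging over the probability vectors on $[N]$, we put
\begin{equation}\label{eq:rho}
\rho(\Q)=\max_{x\in\Q}\ \max_q\ \sum_{k=1}^d\sqrt{(q^\T x_k)\,\|x_k\|_1}.
\end{equation}
\end{defi}

The decision space of~\cite{MHT}, which we denote by $\K_{\beta,\tau}$, is the
case of one positive piece with $\Q=\{x:\|x\|_\infty\le\beta,\|x\|_1\le\tau\}$.
Here $\rho(\Q)=\sqrt{\beta\tau}$ when $\beta\le\tau\le N\beta$. The
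$(\beta,\tau)$-decomposable matrices form a decomposable space with two pieces.

\section{The factorization norm and the limits of standard derivations}

In this section we compare decomposable spaces with balls of the norm $\nu$.
We then show that the earlier bounds do not give the right regret for these
balls.

\subsection{Basic properties}

Definition \eqref{eq:nu} also applies to rectangular matrices. The minimum is
attained, since the inner dimension can be reduced to the number of columns.

\begin{lemm}\label{lem:basic}
The function $\nu$ is a norm, invariant under permutations of the rows and of
the columns. It satisfies $\nu(U)\le\nFr U$ and
$\nu(U\oplus U')^2\le\nu(U)^2+\nu(U')^2$. For $U\in\Sym$, we have
$\nTr U\le\sqrt N\,\nu(U)$.
\end{lemm}

\begin{proof}
Let $U=AB^\T$ and $U'=A'B'^\T$ be optimal factorizations. For $0<\theta<1$,
\[
U+U'=[\,A/\sqrt\theta,\ A'/\sqrt{1-\theta}\,]\,
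[\,\sqrt\theta B,\ \sqrt{1-\theta}B'\,]^\T .
\]
Optimizing $\theta$ gives the triangle inequality. Homogeneity and invariance
are clear. The three inequalities follow from $U=UE$, from
$U\oplus U'=(A\oplus A')(B\oplus B')^\T$, and from $\nTr U\le\nFr A\nFr B$.
\end{proof}

\begin{lemm}\label{lem:nurho}
Every decomposable space satisfies $\nu(\K(\Q))\le\rho(\Q)$.
\end{lemm}

\begin{proof}
Let $U=\sum_ks_kP_k$, with diagonals bounded by $x\in\Q$. Given numbers
$\lambda_k>0$, form $A$ by concatenating the matrices
$s_k\sqrt{\lambda_k}P_k^{1/2}$, and $B$ by concatenating the matrices
$P_k^{1/2}/\sqrt{\lambda_k}$. Then $U=AB^\T$, so $\nu(U)$ is at most $\nFr A$
times the largest row length of $B$. Hence
\[
\nu(U)\le\inf_{\lambda_1,\dots,\lambda_d>0}\ \max_q\
\frac12\sum_k\Bigl(\lambda_k\|x_k\|_1+\frac{q^\T x_k}{\lambda_k}\Bigr).
\]
The expression is convex in $\lambda$ and affine in $q$, which ranges over a
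compact convex set. By the minimax theorem we may minimize over $\lambda$ first,
and this gives the sum in \eqref{eq:rho}.
\end{proof}

Conversely, a factorization of a \emph{symmetric} matrix can be turned into a
signed sum of positive semi-definite pieces. The next lemma was suggested by the
Fej\'er--Riesz factorization of nonnegative matrix polynomials, but it has a
direct proof.

\begin{lemm}\label{lem:expand}
Every $U\in\Sym$ can be written as $U=\sum_a\mu_az_az_a^\T$, with $\mu_a\in\R$
and $z_a\in\R^N$, so that
\[
\sum_a\mu_a^2\|z_a\|_2^2\le\nu(U)^2
\qquad\text{and}\qquad
\sum_az_{a,i}^2\le1\quad\text{for all }i\in[N].
\]
\end{lemm}

\begin{proof}
Let $U=AB^\T$ be optimal, let $B^+$ be the pseudo-inverse of $B$, and put
$M=B^+U(B^+)^\T$. Since also $U=BA^\T$, we have $BB^+U=U$. Therefore
$BMB^\T=U$ and $BM=A(B^+B)^\T$. As $B^+B$ is an orthogonal projection,
$\nFr{BM}\le\nFr A$. Write $M=\sum_a\mu_av_av_a^\T$ in an orthonormal
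eigenbasis and put $z_a=Bv_a$. Then $\sum_a\mu_a^2\|z_a\|_2^2=\nFr{BM}^2$ and
$\sum_az_az_a^\T=BB^\T$.
\end{proof}

\subsection{The number of pieces}

\begin{prop}\label{prop:universal}
There is a decomposable space $\K(\Q_*)$ with at most $\log_2N+4$ pieces that
contains $\{U\in\Sym:\nu(U)\le1\}$ and has $\rho(\Q_*)\le\sqrt6$.
\end{prop}

\begin{proof}
Take one piece of each sign for each scale $2^{-l}$, where
$0\le l\le\lceil\frac12\log_2N\rceil$. Let $\lambda_k$ be the scale of piece
$k$, and let
\[
\Q_*=\Bigl\{x:\ \sum_k\lambda_k\|x_k\|_1\le3,\quad
\Bigl\|\sum_kx_k/\lambda_k\Bigr\|_\infty\le2\Bigr\}.
\]
The Cauchy--Schwarz inequality gives $\rho(\Q_*)\le\sqrt6$.

Given $U$ with $\nu(U)\le1$, expand it by Lemma~\ref{lem:expand}. Put
$|\mu_a|z_az_a^\T$ into the piece that has the sign of $\mu_a$ and the smallest
scale $\lambda\ge\min\{|\mu_a|,1\}$. Then
$\lambda|\mu_a|\le2\mu_a^2+1/N$ and $|\mu_a|/\lambda\le1+\mu_a^2$. Multiply the
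first inequality by $\|z_a\|_2^2$ and the second by $z_{a,i}^2$, and sum over
$a$. This shows that the diagonals of the pieces lie in $\Q_*$.
\end{proof}

A logarithmic number of pieces is also necessary.

\begin{prop}\label{prop:few}
If a decomposable space $\K(\Q)$ with $d$ pieces contains
$\{U\in\Sym:\nu(U)\le1\}$, then
$\rho(\Q)\ge(\lfloor N^{1/d}\rfloor^{1/4}-1)/4$.
\end{prop}

\begin{proof}
Let $b=\lfloor N^{1/d}\rfloor$. We may assume $b\ge2$. For $l=0,\dots,d$, the
matrix $b^{-l/2}J_{b^l}$, padded with zeros, has $\nu\le1$ and trace $b^{l/2}$.
Let $x^l\in\Q$ bound the diagonals of a decomposition of it, and put
$w_{l,k}=b^{-l/2}\sum_{i\le b^l}x^l_{k,i}$. Then $\sum_kw_{l,k}\ge1$.

For $l>l'$, evaluate \eqref{eq:rho} at $(x^l+x^{l'})/2$ with $q$ uniform on
$[b^{l'}]$. We obtain
\[
\rho(\Q)\ge\tfrac12\,b^{(l-l')/4}\sum_k\sqrt{w_{l,k}w_{l',k}}.
\]
After normalization, the vectors $(\sqrt{w_{l,k}})_k$ are thus $d+1$ unit
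vectors in $\R^d$ whose mutual inner products lie in
$[0,2\rho(\Q)b^{-|l-l'|/4}]$. Their Gram matrix is singular, so it is not
strictly diagonally dominant. Hence $4\rho(\Q)/(b^{1/4}-1)\ge1$.
\end{proof}

\subsection{Adding up the known bounds}

There is a standard way to handle many pieces. One runs the algorithm
of~\cite{MHT} on each of several spaces $\K_{\beta_k,\tau_k}$, runs online
gradient descent on a Frobenius ball, and adds the predictions with the
appropriate signs. The regret bounds then add up. The next example shows that
this loses a factor of order $\sqrt{\ln N}$, even if the parameters are tuned to
a single comparator.

\begin{prop}\label{prop:sum}
Let $U=\bigoplus_{l=1}^h2^{-l}J_{4^l}$, so that $h=\Theta(\ln N)$. Then
$\nu(U)\le\sqrt h$. On the other hand, if $U=U_0+\sum_k\pm P_k$ with
$P_k\in\K_{\beta_k,\tau_k}$, then
$\nFr{U_0}+\sum_k\sqrt{\beta_k\tau_k}\ge h/4$.
\end{prop}

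\begin{proof}
Every block has $\nu\le1$, so Lemma~\ref{lem:basic} gives the first claim. The
matrix $S=\bigoplus_l8^{-l}J_{4^l}$ satisfies $S\fp U=h$ and $\nFr S\le1$. For
$P\in\K_{\beta,\tau}$ we have
$0\le S\fp P\le\sum_l2^{-l}\min\{4^l\beta,\tau\}\le4\sqrt{\beta\tau}$. The
second claim follows.
\end{proof}

\section{Online matrix prediction and reduction to online SDP}

In the online matrix prediction (OMP) problem, the algorithm receives a pair
$(i_t,j_t)\in[m]\times[n]$ in round $t$ and outputs a number
$\hat y_t\in[-1,1]$. It then receives a convex $G$-Lipschitz function
$\ell_t:[-1,1]\to\R$. Its regret against $W\in[-1,1]^{m\times n}$ is
\[
Reg_{\mathrm{OMP}}(T,W)=\sum_{t=1}^T
\bigl(\ell_t(\hat y_t)-\ell_t(W_{i_t,j_t})\bigr).
\]
We do not require $\hat y_t$ to come from a matrix of the comparison class.
Let $N=m+n$ and
$\sym(W)=\left[\begin{smallmatrix}0&W\\W^\T&0\end{smallmatrix}\right]$.
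The following is a version of the reduction in~\cite{HKS}.

\begin{prop}\label{prop:red}
Suppose that an algorithm outputs $Z_t\in\Sym$ and guarantees
$\sum_tL_t\fp(Z_t-U)\le B(U)$ for all $U\in\Sym$ and all losses in $\Ls_1$.
Then there is an OMP algorithm with
$Reg_{\mathrm{OMP}}(T,W)\le G\,B(\sym(W))$ for all $W$.
\end{prop}

\begin{proof}
Let $z_t=(Z_t)_{i_t,m+j_t}$, and output the point $\hat y_t$ of $[-1,1]$ nearest
to $z_t$. The function $\tilde\ell_t(z)=\min_{|w|\le1}(\ell_t(w)+G|z-w|)$ is a
convex $G$-Lipschitz extension of $\ell_t$ to $\R$, and
$\tilde\ell_t(z_t)\ge\ell_t(\hat y_t)$. Let $g_t$ be a subgradient of it at
$z_t$, and feed the algorithm
$L_t=\frac{g_t}{2G}(e_{i_t}e_{m+j_t}^\T+e_{m+j_t}e_{i_t}^\T)\in\Ls_1$. By
convexity,
$\ell_t(\hat y_t)-\ell_t(W_{i_t,j_t})\le G\,L_t\fp(Z_t-\sym(W))$.
\end{proof}

\section{Main results}

We first list three properties of a potential function that imply a regret
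bound in terms of $\nu$. We then build such a function from log-determinants,
and finally prove the matching lower bound.

\subsection{A general theory}

The next lemma is the usual potential argument (see, e.g., \cite{CL,FRS}).

\begin{lemm}\label{lem:general}
Let $\Phi:\Sym\to\R$ be differentiable, and suppose that for all
$S,U,L\in\Sym$,
\begin{align}
\Phi(0)&\le2,\label{eq:P1}\\
S\fp U&\le\Phi(S)+4\nu(U)^2,\label{eq:P2}\\
\Phi(S+L)&\le\Phi(S)+\nabla\Phi(S)\fp L+9\nD L^2.\label{eq:P3}
\end{align}
Let $\eta>0$, $S_t=-\sum_{u\le t}L_u$ and $Z_t=\eta\nabla\Phi(S_{t-1})$. Then,
for every $U\in\Sym$,
\begin{equation}\label{eq:regret}
\sum_{t=1}^TL_t\fp(Z_t-U)\le\frac{4\nu(U)^2}{\eta}
+\eta\Bigl(2+9\sum_{t=1}^T\nD{L_t}^2\Bigr).
\end{equation}
\end{lemm}

\begin{proof}
Summing \eqref{eq:P3} over the rounds and using \eqref{eq:P1} gives
$\sum_tL_t\fp Z_t\le\eta(2+9\sum_t\nD{L_t}^2-\Phi(S_T))$. Applying
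\eqref{eq:P2} to $U/\eta$ gives $S_T\fp U\le\eta\Phi(S_T)+4\nu(U)^2/\eta$.
Add the two inequalities.
\end{proof}

If $\Phi$ is convex with conjugate $R$, then $Z_t$ minimizes
$\eta R(Z/\eta)+\sum_{u<t}L_u\fp Z$. So the algorithm is an instance of Follow
the Regularized Leader. Property \eqref{eq:P3} is the dual form of the strong
convexity with respect to a loss space introduced in~\cite{MHT}.

\subsection{Smoothness of the multi-scale log-determinant potential}

For $H\in\Sym$, let
\[
\Psi(H)=\Tr\,\psi(H),\qquad
\psi(a)=\begin{cases}
0&a\le1,\\
1-a-\ln(2-a)&1<a<2,\\
+\infty&a\ge2.
\end{cases}
\]
Equivalently, $\Psi(H)=\sup_{X\succeq0}\{(H-2E)\fp X+\ln\det(X+E)\}$. Thus
$\Psi$ is the conjugate of the regularizer of~\cite{MHT} with a trace penalty.
It is convex, and on $\{H\prec2E\}$ it is continuously differentiable with
gradient $f(H)\succeq0$, where
\[
f(a)=\psi'(a)=\frac{\max\{a-1,0\}}{2-a}
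\]
(see~\cite{Lew}).

\begin{defi}
Let $\Lambda=\{\pm2^k/\sqrt{2N}:k=0,1,2,\dots\}$. For $S\in\Sym$,
$y\in(0,\infty)^N$ and $\lambda\in\Lambda$, put
\[
r_i(S)=\frac1N+\|Se_i\|_2^2,\qquad
H_\lambda(S,y)=\frac S\lambda-\frac{\diag(y)}{\lambda^2}.
\]
The \emph{multi-scale log-determinant potential} is $\Phi(S)=\min_yF(S,y)$, where
\[
F(S,y)=\sum_{i=1}^N\Bigl(y_i+\frac{r_i(S)^2}{y_i}\Bigr)
+\sum_{\lambda\in\Lambda}\lambda^2\,\Psi(H_\lambda(S,y)).
\]
\end{defi}

The vector $y$ is a price on the diagonal that all the scales share. Sharing it
is not enough for our argument, because every scale at which an index is active
may add a constant to the second derivative. The terms $r_i^2/y_i$ deal with
this. They force $y_i\ge\|Se_i\|_2^2$, and Lemma~\ref{lem:active} will show that
index $i$ is then essentially active only at the scales
$|\lambda|\approx\sqrt{y_i}$.

The terms with $|\lambda|\ge\nSp S$ vanish, so the sum is finite locally
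uniformly in $S$. The function $F$ is jointly convex, since $r_i$ is convex and
$r^2/y$ is jointly convex and nondecreasing in $r\ge0$. The set where $F$ is
finite is open, and $F$ is continuously differentiable there. For fixed $S$, the
function $F(S,\cdot)$ has compact sublevel sets and is finite when all $y_i$ are
large. Hence the minimum is attained, and $\Phi$ is finite and convex. Since
$F(0,y)=\sum_i(y_i+N^{-2}/y_i)$, we have $\Phi(0)=2$, which is \eqref{eq:P1}.

\begin{lemm}\label{lem:stat}
If $y$ minimizes $F(S,\cdot)$, then for every $i\in[N]$,
\[
y_i\ge r_i(S)\qquad\text{and}\qquad
\sum_{\lambda\in\Lambda}f(H_\lambda(S,y))_{i,i}\le1.
\]
\end{lemm}

\begin{proof}
The equation $\partial F/\partial y_i=0$ reads
$r_i^2/y_i^2+\sum_\lambda f(H_\lambda)_{i,i}=1$, and all terms on the left are
nonnegative.
\end{proof}

\begin{lemm}\label{lem:P2}
The potential satisfies \eqref{eq:P2}.
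\end{lemm}

\begin{proof}
Let $y$ minimize $F(S,\cdot)$ and let $Y=\diag(y)$. Since $F(S,y)$ is finite,
$\lambda S\preceq2\lambda^2E+Y$ for all $\lambda\in\Lambda$. We claim that
\begin{equation}\label{eq:pencil}
\mu S\preceq4\mu^2E+Y\qquad\text{for all }\mu\in\R.
\end{equation}
For $\mu\ne0$, take the $\lambda\in\Lambda$ of least absolute value such that
$\theta=\mu/\lambda\in(0,1]$. Then $\mu S\preceq2\theta\lambda^2E+\theta Y$. If
$\theta\ge1/2$, then $2\theta\lambda^2=2\mu^2/\theta\le4\mu^2$. Otherwise
$2\lambda^2=1/N\le\min_iy_i$ by Lemma~\ref{lem:stat}, and
$\mu S\preceq2\theta Y\preceq Y$. This proves the claim.

Now expand $U$ by Lemma~\ref{lem:expand}. By \eqref{eq:pencil},
\[
S\fp U=\sum_a\mu_az_a^\T Sz_a
\le\sum_a\bigl(4\mu_a^2\|z_a\|_2^2+z_a^\T Yz_a\bigr)
\le4\nu(U)^2+\Tr(Y).
\]
Finally, $\Tr(Y)\le\Phi(S)$ because $\Psi\ge0$.
\end{proof}

Let $\chi$ be the indicator function of $(1,\infty)$. Then $\chi(H)$ is the
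projection onto the eigenvectors on which $\Psi$ is active.

\begin{lemm}[Main lemma]\label{lem:active}
If $S\in\Sym$ and $y\in(0,\infty)^N$ satisfy $y_i\ge\|Se_i\|_2^2$, then
\[
\sum_{\lambda\in\Lambda}\chi(H_\lambda(S,y))_{i,i}\le\frac32.
\]
\end{lemm}

\begin{proof}
Fix $\lambda$ and let $c=y_i/\lambda^2$. Then
$(H_\lambda+cE)e_i=Se_i/\lambda$. Since $\chi(a)\le(a+c)^2/(1+c)^2$ for all
real $a$,
\[
\chi(H_\lambda)_{i,i}\le\frac{\|(H_\lambda+cE)e_i\|_2^2}{(1+c)^2}
\le\frac c{(1+c)^2}.
\]
Let $g(c)=c/(1+c)$. From $(1+2c)(2+c)\le\frac94(1+c)^2$ we get
\[
\frac c{(1+c)^2}\le\frac34\cdot\frac{3c}{(1+2c)(2+c)}
=\frac34\bigl(g(2c)-g(c/2)\bigr).
\]
Consecutive values of $|\lambda|$ change $c$ by a factor of $4$. So the sum over
each sign of $\lambda$ telescopes and is at most $3/4$.
\end{proof}

The next lemma bounds the contribution of one scale by quantities whose sums
over the scales we now control.

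\begin{lemm}\label{lem:onescale}
Let $-D\preceq L\preceq D$ with $\Tr(D)=1$. Let $H\prec2E$ and
$H'=H+\alpha L\prec2E$. Put $p=D\fp f(H)$ and $\pi=D\fp\chi(H)$, and define
$p'$ and $\pi'$ in the same way from $H'$. Then
\[
(f(H')-f(H))\fp(H'-H)\le\alpha^2\,(pp'+p+p'+\pi+\pi').
\]
\end{lemm}

\begin{proof}
Let $\kappa(a,b)=f(a)f(b)+f(a)+f(b)+\chi(a)+\chi(b)$. For $a,b<2$,
\begin{equation}\label{eq:dd}
(f(b)-f(a))(b-a)\le\kappa(a,b)(b-a)^2.
\end{equation}
Indeed, the left side is zero if $a,b\le1$. Otherwise
$\kappa(a,b)\ge(1+f(a))(1+f(b))$, and \eqref{eq:dd} follows from the identity
\[
f(b)-f(a)=(1+f(a))(1+f(b))\,(\max\{b,1\}-\max\{a,1\}).
\]

Let $(a_k,u_k)$ and $(b_l,v_l)$ be orthonormal systems of eigenpairs of $H$ and
$H'$. Then
\begin{align*}
u_k^\T(H'-H)v_l&=(b_l-a_k)\,u_k^\T v_l,\\
u_k^\T(f(H')-f(H))v_l&=(f(b_l)-f(a_k))\,u_k^\T v_l.
\end{align*}
Expanding in the orthonormal basis $\{u_kv_l^\T\}$ and using \eqref{eq:dd},
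\[
(f(H')-f(H))\fp(H'-H)\le\alpha^2\sum_{k,l}\kappa(a_k,b_l)\,(u_k^\T Lv_l)^2.
\]
Each of the five terms of $\kappa$ has the form $g_1(a)g_2(b)$ with
$g_1,g_2\ge0$, and contributes $\Tr(g_1(H)Lg_2(H')L)$ to the sum. The lemma
follows from \eqref{eq:PLQL} and $D\fp E=1$.
\end{proof}

\begin{prop}\label{prop:smooth}
The potential is differentiable and satisfies \eqref{eq:P3}.
\end{prop}

\begin{proof}
Fix $S$ and a minimizer $y$ of $F(S,\cdot)$, and let $\Gamma=\nabla_SF(S,y)$.
Let $\nD L=1$, with $D$ attaining the norm. We keep $y$ fixed and expand
$F(S+hL,y)$ as $h\to0$.

The coefficient of $h^2$ in the polynomial $r_i(S+hL)^2$ is
\[
4\bigl((Se_i)^\T Le_i\bigr)^2+2r_i(S)\|Le_i\|_2^2\le6r_i(S)\|Le_i\|_2^2.
\]
Since $y_i\ge r_i(S)$, the coefficient of $h^2$ in the first sum of $F$ is at
most $6\nFr L^2\le6$.

Let $\varphi(h)$ be the second sum of $F(S+hL,y)$. Apply
Lemma~\ref{lem:onescale} to $H=H_\lambda(S,y)$ and $H'=H_\lambda(S+hL,y)$, so
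that $\alpha=h/\lambda$. Multiplying by $\lambda^2$ and summing, we obtain
\[
h\,(\varphi'(h)-\varphi'(0))\le h^2\sum_{\lambda\in\Lambda}
(p_\lambda p'_\lambda+p_\lambda+p'_\lambda+\pi_\lambda+\pi'_\lambda).
\]
The matrix $D$ is diagonal and nonnegative with trace one. So
Lemma~\ref{lem:stat} gives $\sum_\lambda p_\lambda\le1$, and continuity gives
$\sum_\lambda p'_\lambda\le1+o(1)$. Since $y_i\ge1/N+\|Se_i\|_2^2$,
Lemma~\ref{lem:active} applies both to $S$ and, for small $h$, to $S+hL$. Thus
$\sum_\lambda(\pi_\lambda+\pi'_\lambda)\le3$. The right side is therefore at
most $(6+o(1))h^2$, and integration gives
$\varphi(h)\le\varphi(0)+h\varphi'(0)+(3+o(1))h^2$. Altogether, for both signs
of $h$,
\begin{equation}\label{eq:local}
\Phi(S+hL)\le F(S+hL,y)\le\Phi(S)+h\,\Gamma\fp L+(9+o(1))h^2.
\end{equation}
This holds for every direction $L$. Hence $\Gamma$ is the only subgradient of
the convex function $\Phi$ at $S$, and $\nabla\Phi(S)=\Gamma$.

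It remains to pass to steps of any size. For $c>9$, let
$w(h)=\Phi(S+hL)-ch^2$. Applying \eqref{eq:local} at $S+hL$ shows that
$w(h+u)+w(h-u)<2w(h)$ for every $h$ and all sufficiently small $u\ne0$. So $w$
minus an affine function has no local minimum. Being continuous, $w$ lies above
each of its chords, that is, it is concave. Thus $w(h)\le w(0)+hw'(0)$ for all
$h$, and letting $c\to9$ proves \eqref{eq:P3}.
\end{proof}

Combining these facts with Lemma~\ref{lem:general}, we get the regret bound.

\begin{theo}\label{thm:upper}
The algorithm $Z_t=\eta\nabla\Phi(S_{t-1})$ with the multi-scale
log-determinant potential satisfies \eqref{eq:regret} for every $U\in\Sym$.
For losses in $\Ls_{\mathrm D}$ and $\eta=2\rho/\sqrt{11T}$, its regret against
every $U$ with $\nu(U)\le\rho$ is at most $4\rho\sqrt{11T}\le14\rho\sqrt T$.
Moreover, for every compact convex $\K\subseteq\Sym$ and every $T\ge1$,
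\[
V(T,\K,\Ls_{\mathrm D})\le27\,\nu(\K)\sqrt T .
\]
\end{theo}

\begin{proof}
The first two statements follow from $\Phi(0)=2$, Lemma~\ref{lem:P2},
Proposition~\ref{prop:smooth} and Lemma~\ref{lem:general}.

For the last statement the decisions must lie in $\K$, and we use the reduction
of Cutkosky and Orabona~\cite{CO}. Let $\delta(Z)$ be the distance from $Z$ to
$\K$ in the norm dual to $\nD\cdot$. This function is convex, and its
subgradients lie in $\Ls_{\mathrm D}$. Play a point $X_t\in\K$ nearest to $Z_t$.
Feed the algorithm $\tilde L_t=(L_t+M_t)/2\in\Ls_{\mathrm D}$, where $M_t$ is a
subgradient of $\delta$ at $Z_t$. For $U\in\K$ we have
$\delta(Z_t)\le M_t\fp(Z_t-U)$, and so
\[
L_t\fp(X_t-U)\le L_t\fp(Z_t-U)+\delta(Z_t)\le2\tilde L_t\fp(Z_t-U).
\]
Take $\rho=\nu(\K)$ and note that $8\sqrt{11}<27$.
\end{proof}

The matrices $Z_t$ can be computed in polynomial time, as shown in the Appendix.
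Playing inside $\K$ also requires a projection onto $\K$, but the OMP problem
does not.

\subsection{The minimax regret of decomposable spaces}

We now show that Theorem~\ref{thm:upper} is tight on every decomposable space,
already for losses with at most two nonzero entries.

\begin{theo}[Main theorem]\label{thm:main}
Let $\K=\K(\Q)$ be a decomposable space with $d$ pieces, and let
$T\ge2N\min\{d,N\}$. Then
\[
\frac{\nu(\K)}{12}\sqrt T\le\frac{\rho(\Q)}{12}\sqrt T\le V(T,\K,\Ls_1)
\le V(T,\K,\Ls_{\mathrm D})\le27\,\nu(\K)\sqrt T .
\]
\end{theo}

\begin{proof}
By Lemma~\ref{lem:nurho} and Theorem~\ref{thm:upper}, only the second inequality
remains. Let $x$ and $q$ attain \eqref{eq:rho}, and put $\tau_k=\|x_k\|_1$.
Replace $q$ by a basic optimal solution of the linear program that minimizes
$\sum_jq'_j$ subject to $q'\ge0$ and $q'^\T x_k=q^\T x_k$ for all $k$. The sum
in \eqref{eq:rho} is unchanged, $\sum_jq_j\le1$, and $q$ now has at most
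$\min\{d,N\}$ nonzero entries.

The adversary devotes $\lceil Tq_j/(2N)\rceil$ rounds to each ordered pair
$(i,j)\in[N]^2$. This takes at most $T/2+N\min\{d,N\}\le T$ rounds, and the
remaining losses are zero. In a round devoted to $(i,j)$, it plays
$L_t=-\frac12\xi_t(e_ie_j^\T+e_je_i^\T)$, where the $\xi_t$ are independent
uniform signs. Let $M_{i,j}$ be the sum of the signs in those rounds. The
entries of $M$ are independent and have mean zero. Every algorithm has expected
loss zero, so its expected regret is $\Ex\max_{U\in\K}M\fp U$.

Next we construct a comparator. By convexity and permutation invariance, $\Q$
contains the tuple $x'$ with $x'_{k,i}=\frac12(x_{k,i}+\tau_k/N)$. Fix $k$. Let
$I$ consist of $\lfloor N/2\rfloor$ indices with the largest values of
$q_jx_{k,j}$, and let $a=|I|/N\in[1/3,1/2]$. Define $z\in\R^N$ by
\[
z_j=\sqrt{\frac{x_{k,j}}2}\quad(j\in I),\qquad
z_i=s_k\sqrt{\frac{\tau_k}{2N}}\
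\mathrm{sgn}\Bigl(\sum_{j\in I}M_{i,j}z_j\Bigr)\quad(i\notin I),
\]
and put $P_k=zz^\T$. The diagonal of $P_k$ is bounded by $x'_k$. Doing this for
every $k$ gives $U=\sum_ks_kP_k\in\K$.

The vector $z$ depends only on the entries $M_{i,j}$ with $i\notin I$ and
$j\in I$. Hence all the other entries contribute zero to $\Ex[z^\T Mz]$. We use
Khintchine's inequality $\Ex|\sum_t\xi_tc_t|\ge(\frac12\sum_tc_t^2)^{1/2}$
\cite{Sza} and $\sum_{j\in I}q_jx_{k,j}\ge a\,q^\T x_k$ to get
\begin{align*}
\Ex[s_kM\fp P_k]
&=\sqrt{\frac{\tau_k}{2N}}\sum_{i\notin I}
\Ex\Bigl|\sum_{j\in I}M_{i,j}z_j\Bigr|\\
&\ge\sqrt{\frac{\tau_k}{2N}}\,(1-a)N
\sqrt{\frac12\cdot\frac T{2N}\cdot\frac{a\,q^\T x_k}2}
=\frac{(1-a)\sqrt a}4\sqrt{T\tau_k\,q^\T x_k}.
\end{align*}
On $[1/3,1/2]$ we have $(1-a)\sqrt a/4\ge1/(8\sqrt2)>1/12$. Summing over $k$
completes the proof.
\end{proof}

\begin{coro}\label{cor:best}
Let $\mathcal C\subseteq\Sym$ be bounded and let $T\ge2N^2$. For either loss
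space, every decomposable space containing $\mathcal C$ has minimax regret at
least $\nu(\mathcal C)\sqrt T/12$. The decomposable space
$\nu(\mathcal C)\,\K(\Q_*)$ contains $\mathcal C$ and has minimax regret at most
$67\,\nu(\mathcal C)\sqrt T$.
\end{coro}

\begin{proof}
Combine Theorem~\ref{thm:main} with Proposition~\ref{prop:universal}, and note
that $27\sqrt6<67$.
\end{proof}

Note that the lower bound concerns the relaxations of $\mathcal C$. A class that
is not itself decomposable may have smaller regret, as the online gambling shows
below.

\subsection{Applications}

For the OMP problem, the norm of the comparator need not be known in advance.

\begin{coro}\label{cor:omp}
There is a polynomial-time OMP algorithm such that, simultaneously for all
$W\in[-1,1]^{m\times n}$,
\[
Reg_{\mathrm{OMP}}(T,W)=O\bigl(G\,(1+\nu(W)+\nu(W^\T))\sqrt T\bigr).
\]
\end{coro}

\begin{proof}
Let $v=\max\{1,\nu(\sym(W))\}$. Lemma~\ref{lem:basic} gives
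$v\le1+\nu(W)+\nu(W^\T)$ and $v\le\sqrt{2mn}$. For each $k\ge0$ with
$2^k\le\sqrt{2mn}$, run the algorithm of Theorem~\ref{thm:upper} with
$\eta=2^k/\sqrt T$, through Proposition~\ref{prop:red}. The copy with
$v/2<2^k\le v$ has regret at most $G(4v^2/2^k+11\cdot2^k)\sqrt T\le15Gv\sqrt T$.
Average the predictions by exponential weights~\cite{CL}, with prior
proportional to $2^{-k}$ and learning rate $1/(G\sqrt T)$. The additional regret
against copy $k$ is at most $G((k+1)\ln2+1/2)\sqrt T\le2Gv\sqrt T$.
\end{proof}

For the three problems of the Introduction we obtain the following.
\begin{description}
\item[Online max-cut:] A cut is a matrix $-\sigma\sigma^\T$ with
$\sigma\in\{-1,1\}^n$, and we recover the bound $O(G\sqrt{nT})$. More generally,
let the nodes be partitioned into unknown groups of sizes $n_a$, each carrying
its own cut with strength $c_a\in[0,1]$. By Lemma~\ref{lem:basic}, the regret
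against $-\bigoplus_ac_a\sigma_a\sigma_a^\T$ is
$O(G\sqrt{(1+\sum_ac_a^2n_a)T})$. For a single node of strength one together
with a group of strength $n^{-1/2}$ on the other nodes, this is $O(G\sqrt T)$,
while $\sqrt{\beta\tau}\ge n^{1/4}$.

\item[Online gambling:] Up to its diagonal and a relabeling, the matrix of a
ranking is $(\mathrm{sgn}(j-i))_{i,j}$. This matrix is skew-circulant, with
singular values $|\cot((2l-1)\pi/(2n))|$ for $l\in[n]$. Its trace norm is
therefore $\Theta(n\ln n)$, and Lemma~\ref{lem:basic} gives
$\nu(\sym(W))=\Omega(\sqrt n\ln n)$ for every ranking $W$. By
Corollary~\ref{cor:best}, the bound $O(G\sqrt{nT}\ln n)$ of~\cite{MHT} is the
best that a decomposable space can give for large $T$. It exceeds by a factor of
$\sqrt{\ln n}$ the lower bound $\Omega(G\sqrt{nT\ln n})$ stated in~\cite{HKS},
which exponential weights over all $n!$ rankings attains. Closing this gap
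efficiently would require a different kind of relaxation or algorithm.

\item[Online collaborative filtering:] Let $m\le n$, and let $r$ be the number
of singular values $\sigma_i$ of $W$ that exceed $\sqrt n$. Let the columns of
$A$ be the corresponding left singular vectors. Then $\nFr A=\sqrt r$, and the
columns of $A^\T W$ have length at most $\sqrt n$. Writing
$W=A(A^\T W)+(W-AA^\T W)$ gives
$\nu(W)\le\sqrt{rn}+(\sum_{i>r}\sigma_i^2)^{1/2}$, and the same holds for
$W^\T$. So for every $0<p\le2$ the regret is
$O(G\sqrt{(1+n^{1-p/2}\sum_i\sigma_i^p)T})$. For $p=1$ this recovers the bound
of~\cite{MHT}. For $p<1$ it is an online counterpart of the sample complexity
bounds of Ledent and Alves~\cite{LA}.
\end{description}

\section{Conclusion}

We considered online linear optimization over sums of positive semi-definite
pieces with coupled diagonals. For every such space the minimax regret at large
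horizons is determined by one factorization norm. It is attained by a single
potential, which combines log-determinant regularizers across scales without a
logarithmic loss.

Open problems include
(i) finding the minimax regret of general decomposable spaces for
$T<2N\min\{d,N\}$, where our upper bound still holds but our lower bound does
not apply,
(ii) incorporating side information as in~\cite{LMHT}, which breaks permutation
invariance, and
(iii) maintaining the minimizer $y$ incrementally, so as to obtain a practical
running time.

\appendix
\section{Computing the potential and its gradient}

We count arithmetic operations, evaluations of elementary functions, and
eigendecompositions of matrices of order $N$. For losses in $\Ls_{\mathrm D}$,
it suffices to treat matrices with $\nD S\le T$. Then $\nSp S\le T$, so only the
$O(\ln(NT))$ scales with $|\lambda|\le T$ contribute to $F$.

The function $\Phi$ is even, so $\nabla\Phi(0)=0$, and \eqref{eq:P3} gives
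$\Phi(S)\le2+9T^2$. With Lemma~\ref{lem:stat}, this places the minimizer $y$ in
$[1/N,\,2+9T^2]^N$. Adding $\gamma\in(0,1]$ to all its coordinates increases $F$
by at most $N\gamma$, since no term other than $\sum_iy_i$ increases. The
resulting point lies in the convex set
\[
\mathcal Y=\bigl\{y\in[1/N,\,3+9T^2]^N:\
H_\lambda(S,y)\preceq(2-\gamma/T^2)E\ \text{ for }|\lambda|\le T\bigr\}.
\]
This set contains the cube $[T^2,\,3+9T^2]^N$, on which
$H_\lambda\preceq E/4$, and top eigenvectors give a separation oracle for it.
On $\mathcal Y$, the function $F(S,\cdot)$ is convex and its gradient is bounded
by a polynomial in $N$, $T$ and $1/\gamma$. The ellipsoid method~\cite{GLS}
therefore finds $\Phi(S)$ to within $2N\gamma$, using a number of operations
polynomial in $N$ and $\ln(T/\gamma)$.

Finally, let $L=(e_ie_j^\T+e_je_i^\T)/2$ and $0<h\le1$. Convexity and
\eqref{eq:P3} give
\[
0\le\frac{\Phi(S_{t-1}+hL)-\Phi(S_{t-1})}h-\nabla\Phi(S_{t-1})_{i,j}\le9h.
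\]
With $\gamma=h^2/N$, we obtain every entry of the gradient to within $13h$.
Since $\sum_{i,j}|(L_t)_{i,j}|\le N\nFr{L_t}\le N$, these errors add at most
$13\eta hNT$ to \eqref{eq:regret}. This term can be made smaller than any
inverse polynomial multiple of $\eta$ at polynomial cost.

\end{document}
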